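# A Short Proof of Linear Convergence of Preconditioned Riemannian Gradient Descent for Low-Multilinear-Rank Tensor Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Preconditioned Riemannian gradient descent (PRGD) completes a tensor of low multilinear rank from a random sample of its entries. Zhang, Bian, Zhang and Cai (2025) proved that it converges linearly from a good starting point, given about $n^{3/2}$ samples. We give a short, self-contained proof of their theorem. We remove the preconditioner before estimating anything random, and we replace their sixteen-term analysis of the sampling error by a three-term identity. The only probabilistic tool is the scalar Bernstein inequality. The proof also gives a larger basin, a weaker sampling condition, and the contraction factor $1/3$ in place of $0.351$.

## 1. Introduction

Multiway data, such as videos or ratings collected over time, are often only partly observed. Tensor completion asks for an unknown $\mathcal X_*\in\mathbb R^{n_1\times n_2\times n_3}$ given its entries on an index set $\Omega$. When $\mathcal X_*$ has small multilinear rank $\boldsymbol r=(r_1,r_2,r_3)$, one tries to solve

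$$\min_{\mathcal X}\ \tfrac12\|\mathscr P_\Omega(\mathcal X-\mathcal X_*)\|_F^2\quad\text{s.t.}\quad \operatorname{rank}(\mathcal X)=\boldsymbol r,$$

where $\mathscr P_\Omega$ sets the entries outside $\Omega$ to zero. The PRGD algorithm of (Zhang et al., 2025) does so by Riemannian gradient descent in a metric built from the current gradient. Their main result, Theorem 4.1, is its local linear convergence.

### 1.1. Related Works

The only proof of that theorem known to us is the original one. It rescales the iterate and the target by the preconditioner, proves that incoherence survives, and aligns the two Tucker factorizations. It then splits the sampling error into sixteen terms, some of which are split again. It imports six lemmas from (Cai et al., 2020; 2023; Tong et al., 2022; Wei et al., 2020). The earlier work behind it, and behind our proof, is of two kinds.

The first kind concerns nonconvex completion. Splitting the error into a part in a fixed subspace and a uniformly controlled remainder goes back to (Keshavan et al., 2010). For Tucker tensors it appears in (Xia & Yuan, 2019; Tong et al., 2022), and our Lemma B.2 is a version of the deterministic step in Lemma 20 of the latter. Our Lemmas 3.2 and 3.3 are variants of Lemma 5.2 of (Cai et al., 2020) and Lemma 13.6 of (Cai et al., 2023). The argument that trimming gives incoherence comes from the latter. The comparison of the weighted and Euclidean metrics is used in (Bian et al., 2024; Zhang et al., 2025). A different, leave-one-out analysis treats the unpreconditioned method from a particular spectral initialization (Wang et al., 2023).

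The second kind concerns the spectral norm of sparse random tensors (Friedman & Wigderson, 1995; Jain & Oh, 2014; Zhou & Zhu, 2021). Sharp bounds are now known, with considerably longer proofs than we need (Lucca & Pesenti, 2026; Zhou & Zhu, 2026; Lin & Lu, 2026). The bound in our Lemma B.1(a) is therefore not new. Its short proof combines the degree and discrepancy estimates of (Friedman et al., 1989) with the reduction to indicator vectors of (Bollobás & Nikiforov, 2004; Lev, 2011).

This leaves the following question.

*Can the convergence of PRGD be proved briefly, with all of these ingredients proved along the way?*

### 1.2. Our Contributions

We answer it with three simplifications.

- *No weighted geometry.* A PRGD step is an ordinary Riemannian gradient multiplied by an operator with spectrum in $[2^{-1/2},1]$. Rescaled tensors and weighted tangent parameterizations are not needed.
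- *Projectors in place of aligned factors.* One telescoping identity controls both the curvature of the manifold and the retraction. One three-term identity controls the sampling error.
- *Scalar concentration.* Both random estimates follow from Bernstein's inequality and a union bound. We use no nets, chaining or matrix concentration.

**Notations.** Put $n=\max_i n_i\ge2$, $\bar n=(n_1n_2n_3)^{1/3}$, $r=\max_i r_i$ and $L=\log n$. We write $\odot$ for the entrywise product, $\otimes$ for the outer product, $\|\cdot\|_\infty$ for the largest absolute entry, and $\|\cdot\|_{2,\infty}$ for the largest row norm. For matrices and operators, $\|\cdot\|$ is the operator norm. For a tensor, $\|\mathcal A\|$ is the maximum of $\langle\mathcal A,\boldsymbol x\otimes\boldsymbol y\otimes\boldsymbol z\rangle$ over unit vectors.

## 2. Preliminaries

### 2.1. Tensor Operations and Mode Projectors

Let $\mathscr M_i$ be the mode-$i$ unfolding, and define $\times_i$ by $\mathscr M_i(\mathcal A\times_i\boldsymbol B)=\boldsymbol B\mathscr M_i(\mathcal A)$. Products in different modes commute. A mode product increases none of the three unfolding ranks, and it does not enlarge the column spaces of the other two unfoldings. Set

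$$\sigma=\min_i\sigma_{r_i}(\mathscr M_i(\mathcal X_*)),\qquad \kappa_0=\max_i\|\mathscr M_i(\mathcal X_*)\|/\sigma .$$

Then $\sigma\le\|\mathcal X_*\|_F\le\sqrt{r_i}\,\kappa_0\sigma$ for each $i$.

A tensor of rank $\boldsymbol r$ has a Tucker form $\mathcal X=\mathcal D\times_{i=1}^3\boldsymbol U_i$, where $\boldsymbol U_i\in\mathbb R^{n_i\times r_i}$ has orthonormal columns. Let $\boldsymbol U_i^*$ be the factors of $\mathcal X_*$. We work with the orthogonal projectors

$$\mathscr P_i\mathcal A=\mathcal A\times_i\boldsymbol U_i\boldsymbol U_i^\top,\qquad \mathscr Q_i\mathcal A=\mathcal A\times_i\boldsymbol U_i^*\boldsymbol U_i^{*\top}.$$

We use three textbook facts (Golub & Van Loan, 2013):

- A truncated SVD is a best low-rank approximation in Frobenius norm (Eckart–Young).
- Singular values move by at most the norm of a perturbation (Weyl).
- Orthogonal projectors of equal rank satisfy $\|\boldsymbol P-\boldsymbol Q\|=\|(\boldsymbol I-\boldsymbol P)\boldsymbol Q\|$.

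The last fact gives, for any $\boldsymbol U_i$ with $r_i$ orthonormal columns,

$$\|\mathscr P_i-\mathscr Q_i\|=\|(\boldsymbol I-\boldsymbol U_i\boldsymbol U_i^\top)\boldsymbol U_i^*\|\le\|(\mathscr I-\mathscr P_i)\mathcal X_*\|_F/\sigma.\tag{1}$$

### 2.2. Incoherence Condition

Define

$$Incoh(\mathcal X)=\max_i\sqrt{n_i/r_i}\,\|\boldsymbol U_i\|_{2,\infty},\qquad Spiki(\mathcal X)=\bar n^{3/2}\|\mathcal X\|_\infty/\|\mathcal X\|_F .$$

Throughout we assume $Spiki(\mathcal X_*)\le\nu$, which forces $\nu\ge1$. We put $\mu=2\nu\kappa_0$.

### 2.3. Fixed-Multilinear-Rank Manifold

The tensors of rank $\boldsymbol r$ form a manifold $\mathbb M_{\boldsymbol r}$. Its tangent space $\mathbb T_{\mathcal X}$ consists of the tensors

$$\mathcal C\times_{i=1}^3\boldsymbol U_i+\sum_{i=1}^3\mathcal D\times_i\boldsymbol W_i\times_{j\ne i}\boldsymbol U_j\tag{2}$$

with arbitrary $\mathcal C$ and $\boldsymbol W_i$ (Koch & Lubich, 2010). By changing $\mathcal C$ we may arrange $\boldsymbol U_i^\top\boldsymbol W_i=\boldsymbol 0$. The four summands are then orthogonal. Each has ranks at most $r$ and is fixed by at least two of the $\mathscr P_i$. We write $\mathscr P_{\mathbb T}$ for the Euclidean projector onto a tangent space $\mathbb T$.

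## 3. Preconditioned RGD

The three statements of this section are deterministic and are proved in Appendix A.

### 3.1. PRGD Algorithm

Let $\mathcal G^t=\mathscr P_\Omega(\mathcal X^t-\mathcal X_*)$ and $\|\mathcal G^t\|_\vee=\max_i\|\mathscr M_i(\mathcal G^t)\|_{2,\infty}$. For $\epsilon_t>0$, let $\boldsymbol G_{t,i}$ be the diagonal matrix with entries

$$\boldsymbol G_{t,i}(k,k)=\big(\epsilon_t+\|\mathscr M_i(\mathcal G^t)(k,:)\|_2^2\big)^{1/6},$$

and put $\mathscr W_t\mathcal A=\mathcal A\times_{i=1}^3\boldsymbol G_{t,i}$. Let $\widetilde{\mathscr P}_{\mathbb T}$ be the projector onto $\mathbb T=\mathbb T_{\mathcal X^t}$ that is orthogonal for the inner product $\langle\mathscr W_t\,\cdot,\cdot\rangle$. One iteration of PRGD is

$$\mathcal W^t=\mathcal X^t-\alpha_t\widetilde{\mathscr P}_{\mathbb T}\mathscr W_t^{-1}\mathcal G^t,\qquad \mathcal X^{t+1}=\mathscr R(\mathcal W^t),\tag{3}$$

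where

$$\mathscr R(\mathcal W)=\mathscr H_{\boldsymbol r}(\operatorname{Trim}_\xi(\mathcal W)),\qquad \xi=\frac{8\nu\|\mathcal W\|_F}{7\bar n^{3/2}}.$$

The map $\operatorname{Trim}_\xi$ clips each entry to $[-\xi,\xi]$. The higher-order SVD $\mathscr H_{\boldsymbol r}$ projects each mode $i$ onto the leading $r_i$ left singular vectors of the input's mode-$i$ unfolding.

*Remark on the threshold.* Algorithm 1 of (Zhang et al., 2025) displays $\nu$ in the denominator of $\xi$. Their Lemma B.1, which their proof applies, has it in the numerator. We follow the lemma and read its $n^{3/2}$ as $\sqrt{n_1n_2n_3}$, as in (Bian et al., 2025). Under the other readings even the all-ones tensor can be clipped, so the theorem would fail at $\mathcal X^0=\mathcal X_*$.

**Proposition 3.1.** *Let $\epsilon_t\ge\|\mathcal G^t\|_\vee^2$ and $\alpha_t=\epsilon_t^{1/2}p^{-1}$, where $p>0$. There is a self-adjoint operator $\mathscr B$ on $\mathbb T$, with spectrum in $[2^{-1/2},1]$, such that*

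$$\mathcal W^t=\mathcal X^t-\mathscr B\,\mathscr P_{\mathbb T}(p^{-1}\mathcal G^t).$$

### 3.2. Tangent Space Approximation and Retraction

The error is close to an explicit tangent vector.

**Lemma 3.2.** *Let $\mathcal X\in\mathbb M_{\boldsymbol r}$, $\mathcal E=\mathcal X-\mathcal X_*$ and $\theta=\max_i\|\mathscr P_i-\mathscr Q_i\|$. Define*

$$\mathcal F_i=(\mathscr P_i-\mathscr Q_i)\mathcal X,\qquad \mathcal T=\mathscr P_1\mathscr P_2\mathscr P_3\mathcal E+\mathcal F_1+\mathcal F_2+\mathcal F_3 .$$

*Then $\theta\le\|\mathcal E\|_F/\sigma$, $\mathcal T\in\mathbb T_{\mathcal X}$, and $\|\mathcal E-\mathcal T\|_F\le6\theta\|\mathcal E\|_F$.*

The residual of the higher-order SVD is almost orthogonal to this same vector $\mathcal T$. This gives the retraction bound.

**Lemma 3.3.** *If $\|\mathcal W-\mathcal X_*\|_F\le\sigma/100$, then $\mathcal X=\mathscr R(\mathcal W)$ lies in $\mathbb M_{\boldsymbol r}$ and satisfies*

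$$Incoh(\mathcal X)\le\mu,\qquad\|\mathcal X-\mathcal X_*\|_F\le1.07\,\|\mathcal W-\mathcal X_*\|_F .$$

*In particular, taking $\mathcal W=\mathcal X_*$ gives $Incoh(\mathcal X_*)\le\mu$.*

## 4. Recovery Guarantee

**Theorem 4.1.** *For every $\gamma\ge1$ there is a constant $C$, depending only on $\gamma$, with the following property. Let $\mathcal X_*\in\mathbb M_{\boldsymbol r}$ satisfy $Spiki(\mathcal X_*)\le\nu$. Let $\Omega$ contain each index independently with probability*

$$p\ge C\left(KL^{5/2}\,\bar n^{-3/2}+K^2L^4\,n\bar n^{-3}\right),\qquad K=r^{7/2}\nu^3\kappa_0^4.\tag{4}$$

*Then, with probability at least $1-14n^{-\gamma}$, the following holds for every $\mathcal X^0\in\mathbb M_{\boldsymbol r}$ with*

$$\|\mathcal X^0-\mathcal X_*\|_F\le\sigma/100\quad\text{and}\quad Incoh(\mathcal X^0)\le2\nu\kappa_0.\tag{5}$$

*For any positive $\epsilon_t\ge\|\mathcal G^t\|_\vee^2$ and $\alpha_t=\epsilon_t^{1/2}p^{-1}$, the iterates (3) satisfy*

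$$\|\mathcal X^{t+1}-\mathcal X_*\|_F\le\tfrac13\|\mathcal X^t-\mathcal X_*\|_F,\qquad t=0,1,2,\dots$$

This contains Theorem 4.1 of (Zhang et al., 2025), as the table shows.

| | Zhang et al. (2025) | This paper |
|---|---|---|
| Coefficient of $\bar n^{-3/2}$ | $\kappa_0KL^3$ | $KL^{5/2}$ |
| Coefficient of $n\bar n^{-3}$ | $\max\{\kappa_0^2K^2L^5,\ r^8\nu^2\kappa_0^6L\}$ | $K^2L^4$ |
| Initial radius | $\sigma/(\widetilde C\sqrt r)$, $\widetilde C$ large | $\sigma/100$ |
| Choice of $\epsilon_t$ | $\Vert\mathcal G^t\Vert_\vee^2$ | that value or any larger one |
| Contraction factor | $0.351$ | $1/3$ |

If $\mathcal G^t=0$, the gradient step is zero for every positive $\epsilon_t$. The event in the theorem does not depend on $\mathcal X^0$, so the starting point may be computed from the same sample. The spectral initialization of (Zhang et al., 2025, Lemma 4.2) is a separate result, which we neither use nor reprove.

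Randomness enters only through the next estimate, which does not involve the preconditioner.

**Lemma 4.2.** *Under (4), with probability at least $1-14n^{-\gamma}$, every $\mathcal X\in\mathbb M_{\boldsymbol r}$ with $Incoh(\mathcal X)\le\mu$ and $\|\mathcal X-\mathcal X_*\|_F\le\sigma$ satisfies*

$$\|\mathscr P_{\mathbb T_{\mathcal X}}(p^{-1}\mathscr P_\Omega-\mathscr I)(\mathcal X-\mathcal X_*)\|_F\le0.01\,\|\mathcal X-\mathcal X_*\|_F .$$

Appendix B proves Lemma 4.2 and then Theorem 4.1.

## 5. Conclusion

The local convergence of PRGD follows from two identities for mode projectors and the scalar Bernstein inequality. We close with two comments on scope.

- *Other preconditioners.* The proof applies to any self-adjoint $\mathscr B$ with spectrum in $[2^{-1/2},1]$, however it depends on the data. This includes ordinary Riemannian gradient descent with trimming.
- *Acceleration.* Neither this proof nor the original explains the speedup of PRGD seen in experiments. That would require more information about the preconditioner than its spectrum.

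## A. Appendix

### Proof of Proposition 3.1

The diagonal entries of $\boldsymbol G_{t,i}$ lie in $[\epsilon_t^{1/6},(2\epsilon_t)^{1/6}]$. Hence $\epsilon_t^{-1/2}\mathscr W_t$ is self-adjoint with spectrum in $[1,\sqrt2]$. So is its compression $\epsilon_t^{-1/2}\mathscr P_{\mathbb T}\mathscr W_t|_{\mathbb T}$. Let $\mathscr B$ be the inverse of this compression.

By definition, $\mathcal S=\widetilde{\mathscr P}_{\mathbb T}\mathscr W_t^{-1}\mathcal G^t$ lies in $\mathbb T$ and satisfies $\mathscr P_{\mathbb T}(\mathscr W_t\mathcal S-\mathcal G^t)=0$. Thus $\epsilon_t^{1/2}\mathcal S=\mathscr B\mathscr P_{\mathbb T}\mathcal G^t$. Dividing by $p$ gives the claim. $\square$

### Proof of Lemma 3.2

Since $(\mathscr I-\mathscr P_i)\mathcal X_*=-(\mathscr I-\mathscr P_i)\mathcal E$, the bound on $\theta$ follows from (1). The tensor $\mathcal T$ has the form (2), so it is tangent.

We have $\mathcal F_i=(\mathscr I-\mathscr Q_i)\mathcal X=(\mathscr I-\mathscr Q_i)\mathcal E$. Therefore $\|\mathcal F_i\|_F\le\|\mathcal E\|_F$, and $\mathscr P_j\mathcal F_i=\mathcal F_i$ for $j\ne i$. Telescoping gives

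$$\mathcal E=\mathscr Q_1\mathscr Q_2\mathscr Q_3\mathcal E+\mathcal F_1+\mathscr Q_1\mathcal F_2+\mathscr Q_1\mathscr Q_2\mathcal F_3 .$$

Replace the six displayed factors $\mathscr Q_j$ by $\mathscr P_j$, one at a time. Each replacement changes the sum by at most $\theta\|\mathcal E\|_F$, and the final sum is $\mathcal T$. $\square$

### Proof of Lemma 3.3

Put $d=\|\mathcal W-\mathcal X_*\|_F$ and $\mathcal Y=\operatorname{Trim}_\xi(\mathcal W)$. We have $0.99\le\|\mathcal W\|_F/\|\mathcal X_*\|_F\le1.01$, so $\xi\ge\|\mathcal X_*\|_\infty$. Clipping therefore increases no entrywise error, and $\|\mathcal Y-\mathcal X_*\|_F\le d$.

**Rank.** Let $\boldsymbol U_i\boldsymbol\Sigma_i\boldsymbol V_i^\top$ be the rank-$r_i$ truncated SVD of $\mathscr M_i(\mathcal Y)$, with mode projector $\mathscr P_i$. Then $\mathcal X=\mathscr P_1\mathscr P_2\mathscr P_3\mathcal Y$. Eckart–Young gives $\|(\mathscr I-\mathscr P_i)\mathcal Y\|_F\le d$, so $\|\mathcal Y-\mathcal X\|_F\le3d$ by telescoping. Thus $\|\mathcal X-\mathcal X_*\|_F\le4d<\sigma$. By Weyl's inequality, $\mathcal X$ has rank exactly $\boldsymbol r$, with factors $\boldsymbol U_i$.

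**Incoherence.** We have $\boldsymbol U_i=\mathscr M_i(\mathcal Y)\boldsymbol V_i\boldsymbol\Sigma_i^{-1}$, and Weyl's inequality gives $\|\boldsymbol\Sigma_i^{-1}\|\le1/(0.99\sigma)$. Hence

$$\|\boldsymbol U_i\|_{2,\infty}\le\frac{\xi\sqrt{\bar n^3/n_i}}{0.99\,\sigma}\le\frac{8\cdot1.01}{7\cdot0.99}\,\nu\kappa_0\sqrt{\frac{r_i}{n_i}}\le\mu\sqrt{\frac{r_i}{n_i}} .$$

**Error.** Use the notation of Lemma 3.2. Since $\|(\mathscr I-\mathscr P_i)\mathcal X_*\|_F\le2d$, (1) gives $\theta\le0.02$. Put $\mathcal R=\mathcal Y-\mathcal X$, $\rho=\|\mathcal R\|_F$ and $e=\|\mathcal E\|_F$.

We have $\mathscr P_1\mathscr P_2\mathscr P_3\mathcal R=0$, so $\mathcal R$ is orthogonal to the first summand of $\mathcal T$. Also $\langle\mathscr P_i\mathcal R,\mathcal F_i\rangle=0$, because the other two projectors fix $\mathcal F_i$. Substituting $\mathcal X=\mathscr P_i\mathcal Y-\mathscr P_i\mathcal R$ into $\mathcal F_i$ gives

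$$\langle\mathcal R,\mathcal F_i\rangle=\big\langle(\mathscr I-\mathscr P_i)\mathcal R,\ (\mathscr P_i-\mathscr Q_i)(\mathscr P_i\mathcal Y-\mathscr P_i\mathcal R)\big\rangle .$$

The term with $\mathscr P_i\mathcal Y$ vanishes. Indeed, by the SVD, the mode-$i$ unfoldings of $(\mathscr I-\mathscr P_i)\mathcal R=(\mathscr I-\mathscr P_i)\mathcal Y$ and of $\mathscr P_i\mathcal Y$ have orthogonal row spaces, and left multiplication does not enlarge a row space. So $|\langle\mathcal R,\mathcal F_i\rangle|\le\theta\rho^2$.

Lemma 3.2 now gives $|\langle\mathcal R,\mathcal E\rangle|\le3\theta\rho^2+6\theta\rho e$. Using $2\rho e\le\rho^2+e^2$, we obtain

$$d^2\ge\|\mathcal E+\mathcal R\|_F^2\ge(1-6\theta)e^2+(1-12\theta)\rho^2\ge0.88\,e^2 .$$

Hence $e\le1.07\,d$. $\square$

## B. Appendix

Let $\mathcal N=p^{-1}\mathbf 1_\Omega-\mathbf 1$ be the centered sampling tensor, and define

$$\Delta(\mathcal A,\mathcal B)=\langle(p^{-1}\mathscr P_\Omega-\mathscr I)\mathcal A,\mathcal B\rangle=\langle\mathcal N,\mathcal A\odot\mathcal B\rangle .$$

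For a fixed tensor $\mathcal A$, the quantity $p\langle\mathcal N,\mathcal A\rangle$ is a sum of independent centered variables. They are bounded by $\|\mathcal A\|_\infty$ and have total variance at most $p\|\mathcal A\|_F^2$. Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) gives, for $u>0$,

$$\Pr\Big(p|\langle\mathcal N,\mathcal A\rangle|>\sqrt{2pu}\,\|\mathcal A\|_F+u\|\mathcal A\|_\infty\Big)\le2\exp(-u).\tag{6}$$

**Lemma B.1.** *Put $s=(\gamma+5)L$, $m=\mu^4r^2n\bar n^{-3}$ and $\beta=r^2\big(\sqrt{2ms/p}+ms/p\big)$. With probability at least $1-14n^{-\gamma}$, both of the following hold.*

*(a) $\|\mathcal N\|\le C_\gamma\big(L^2\sqrt{n/p}+L^{5/2}/p\big)$, where $C_\gamma$ depends only on $\gamma$.*

*(b) For all $i\ne j$ and all $\mathcal A,\mathcal B$ in the range of $\mathscr Q_i\mathscr Q_j$, we have $|\Delta(\mathcal A,\mathcal B)|\le\beta\|\mathcal A\|_F\|\mathcal B\|_F$.*

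*Proof.* (a) A *fiber* is a set of indices obtained by fixing two coordinates. Apply (6) with $u=s$ to the indicators of the at most $3n^2$ fibers. Except with probability $6n^{-\gamma}$, each fiber contains at most $D=2(pn+s)$ points of $\Omega$.

Next consider nonempty boxes $S=S_1\times S_2\times S_3$, with $S_i\subseteq\{1,\dots,n_i\}$. At most $n^{3c}$ of them have $\max_i|S_i|=c$. Apply (6) to their indicators with $u=cs$. Except with probability $\sum_{c=1}^n2n^{3c}\exp(-cs)\le2n^{-\gamma}$, every box satisfies

$$p|\langle\mathcal N,\mathbf 1_S\rangle|=\big||\Omega\cap S|-p|S|\big|\le\sqrt{2pcs|S|}+cs .$$

The box is covered by $|S|/c$ fibers, so both $|\Omega\cap S|$ and $p|S|$ lie in $[0,D|S|/c]$. Since a minimum is at most the geometric mean,

$$p|\langle\mathcal N,\mathbf 1_S\rangle|\le\sqrt{2pcs|S|}+\min\{cs,\ D|S|/c\}\le2\sqrt{Ds\,|S_1||S_2||S_3|}.\tag{7}$$

Now let $\boldsymbol x\in\mathbb R^{n_i}$ be nonnegative, with sorted entries $x_{(1)}\ge\dots\ge x_{(n_i)}$, and set $x_{(n_i+1)}=0$. Then $\boldsymbol x=\sum_k(x_{(k)}-x_{(k+1)})\mathbf 1_{T_k}$, where $T_k$ indexes the $k$ largest entries. Summation by parts and Cauchy–Schwarz give

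$$\sum_k(x_{(k)}-x_{(k+1)})\sqrt k=\sum_kx_{(k)}\big(\sqrt k-\sqrt{k-1}\big)\le\sum_k\frac{x_{(k)}}{\sqrt k}\le\sqrt{1+L}\,\|\boldsymbol x\|_2 .$$

After separating signs, every unit vector is therefore a sum $\sum_T\lambda_T\mathbf 1_T$ with $\sum_T|\lambda_T|\sqrt{|T|}\le2\sqrt{1+L}$. Expand three unit vectors in this way and apply (7). This gives $p\|\mathcal N\|\le16(1+L)^{3/2}\sqrt{Ds}$, which implies (a).

(b) By symmetry, consider $\mathscr Q_2\mathscr Q_3$. Its range has the orthonormal basis $\boldsymbol e_k\otimes\boldsymbol U_2^*(:,a)\otimes\boldsymbol U_3^*(:,b)$. Since $Incoh(\mathcal X_*)\le\mu$, the entries of these tensors are at most $\sqrt m$ in absolute value.

The entrywise product of two basis tensors vanishes unless they share $k$. So the matrix of $\Delta$ in this basis is block diagonal, with blocks of order at most $r^2$. Each product has Frobenius norm at most $\sqrt m$ and largest absolute entry at most $m$.

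Apply (6) with $u=s$ to these products. There are at most $3nr^4\le3n^5$ of them over the three pairs $\{i,j\}$. Except with probability $6n^{-\gamma}$, every entry of every block is at most $\beta/r^2$ in absolute value. Every block then has norm at most $\beta$. $\square$

Call a tensor *flat in mode $i$* if the columns of its mode-$i$ unfolding lie in the range of a matrix $\boldsymbol U$ with $r_i$ orthonormal columns and $\|\boldsymbol U\|_{2,\infty}^2\le\mu^2r/n_i$.

**Lemma B.2.** *Let $\mathcal A$ and $\mathcal B$ have all ranks at most $2r$. Suppose that in each mode at least one of them is flat. Then*

$$|\Delta(\mathcal A,\mathcal B)|\le\eta\|\mathcal A\|_F\|\mathcal B\|_F,\qquad\eta=3\mu^3r^3\bar n^{-3/2}\|\mathcal N\| .$$

*Proof.* Write $\mathcal A=\mathcal C\times_{i=1}^3\boldsymbol A_i$ and $\mathcal B=\mathcal C'\times_{i=1}^3\boldsymbol B_i$, where each factor has at most $2r$ orthonormal columns. In a flat mode, use the matrix from the definition. Then

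$$\sum_{a,b}\|\boldsymbol A_i(:,a)\odot\boldsymbol B_i(:,b)\|_2^2=\sum_k\|\boldsymbol A_i(k,:)\|_2^2\,\|\boldsymbol B_i(k,:)\|_2^2\le\frac{2\mu^2r^2}{n_i}.$$

Expand $\mathcal A\odot\mathcal B$ into rank-one tensors and apply Cauchy–Schwarz:

$$\begin{aligned}|\Delta(\mathcal A,\mathcal B)|&\le\|\mathcal N\|\sum_{\boldsymbol a,\boldsymbol b}|\mathcal C(\boldsymbol a)\,\mathcal C'(\boldsymbol b)|\prod_{i=1}^3\|\boldsymbol A_i(:,a_i)\odot\boldsymbol B_i(:,b_i)\|_2\\&\le\|\mathcal N\|\,\|\mathcal C\|_F\|\mathcal C'\|_F\,(2\mu^2r^2)^{3/2}\,\bar n^{-3/2}.\end{aligned}$$

The cores have the same Frobenius norms as $\mathcal A$ and $\mathcal B$, and $2^{3/2}<3$. $\square$

### Proof of Lemma 4.2

Work on the event of Lemma B.1. The rest of the argument is deterministic. Put $\mathcal E=\mathcal X-\mathcal X_*$ and $e=\|\mathcal E\|_F$.

Let $\mathcal Z$ be one of the four orthogonal summands of a tangent vector (2). After relabeling the modes, $\mathcal Z=\mathscr P_2\mathscr P_3\mathcal Z$. With $\mathscr Q=\mathscr Q_2\mathscr Q_3$,

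$$\Delta(\mathcal E,\mathcal Z)=\underbrace{\Delta(\mathcal E,\mathcal Z-\mathscr Q\mathcal Z)}_{I_1}+\underbrace{\Delta(\mathcal E-\mathscr Q\mathcal E,\mathscr Q\mathcal Z)}_{I_2}+\underbrace{\Delta(\mathscr Q\mathcal E,\mathscr Q\mathcal Z)}_{I_3}.$$

**Estimation of $I_1$.** The tensor $\mathcal Z-\mathscr Q\mathcal Z=(\mathscr P_2\mathscr P_3-\mathscr Q_2\mathscr Q_3)\mathcal Z$ has ranks at most $2r$. Its norm is at most $2\theta\|\mathcal Z\|_F\le2e\|\mathcal Z\|_F/\sigma$, by Lemma 3.2. Both $\mathcal X$ and $\mathcal X_*$ are flat in every mode, and $\|\mathcal X\|_F+\|\mathcal X_*\|_F\le3\sqrt r\kappa_0\sigma$. Applying Lemma B.2 to $\mathcal X$ and to $\mathcal X_*$ separately gives $|I_1|\le6\sqrt r\kappa_0\eta\,e\|\mathcal Z\|_F$.

**Estimation of $I_2$.** The tensor $\mathcal E-\mathscr Q\mathcal E=\mathcal X-\mathscr Q\mathcal X$ has ranks at most $2r$ and norm at most $e$. It is flat in mode 1, while $\mathscr Q\mathcal Z$ is flat in modes 2 and 3. Lemma B.2 gives $|I_2|\le\eta\,e\|\mathcal Z\|_F$.

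**Estimation of $I_3$.** Lemma B.1(b) gives $|I_3|\le\beta\,e\|\mathcal Z\|_F$.

The norms of the four summands of a unit tangent vector add up to at most 2. Taking the supremum over such vectors,

$$\|\mathscr P_{\mathbb T_{\mathcal X}}(p^{-1}\mathscr P_\Omega-\mathscr I)\mathcal E\|_F\le\big(14\sqrt r\kappa_0\eta+2\beta\big)\,e.\tag{8}$$

By Lemma B.1(a) and (4),

$$\sqrt r\kappa_0\eta=24K\bar n^{-3/2}\|\mathcal N\|\le24C_\gamma\big(C^{-1/2}+C^{-1}\big).$$

Also $\beta\le\sqrt{2q}+q$ with $q=r^4ms/p$. Since $r^6\mu^4\le16K^2$, condition (4) gives $q\le16(\gamma+5)/(CL^3)$. As $L\ge\log2$, the coefficient in (8) is at most $0.01$ once $C$ is large enough in terms of $\gamma$. $\square$

### Proof of Theorem 4.1

Work on the event of Lemma 4.2. Suppose that $\mathcal X^t\in\mathbb M_{\boldsymbol r}$ satisfies (5). Put $\mathcal E=\mathcal X^t-\mathcal X_*$ and $e=\|\mathcal E\|_F$. By Proposition 3.1,

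$$\mathcal W^t-\mathcal X_*=(\mathscr I-\mathscr P_{\mathbb T})\mathcal E+(\mathscr I-\mathscr B)\mathscr P_{\mathbb T}\mathcal E-\mathscr B\mathscr P_{\mathbb T}(p^{-1}\mathscr P_\Omega-\mathscr I)\mathcal E .$$

The first term has norm at most $6e^2/\sigma\le0.06\,e$, by Lemma 3.2. The second has norm at most $(1-2^{-1/2})e\le0.293\,e$. The third has norm at most $0.01\,e$, by Lemma 4.2. The first term is orthogonal to $\mathbb T$ and the other two lie in $\mathbb T$, so

$$\|\mathcal W^t-\mathcal X_*\|_F\le\sqrt{0.06^2+0.303^2}\;e\le0.31\,e .$$

Lemma 3.3 now gives $\mathcal X^{t+1}\in\mathbb M_{\boldsymbol r}$, $Incoh(\mathcal X^{t+1})\le2\nu\kappa_0$, and

$$\|\mathcal X^{t+1}-\mathcal X_*\|_F\le1.07\cdot0.31\,e\le e/3 .$$

In particular $\mathcal X^{t+1}$ satisfies (5), and the theorem follows by induction. $\square$
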